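# The Price of Few Junctions in Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-sink buy-at-bulk network design, $k$ terminals in a metric space exchange traffic, and cable is sold with a volume discount that is the same everywhere. Traffic can be regrouped at terminals or at additional nodes, called junctions. We prove that allowing only $s$ junctions raises the optimal cost, in the worst case over all metrics and price functions, by a factor of

$$\Theta\left(\min\left\{\sqrt{\log k},\ 1+\frac{\log k}{\log(2+s/k)}\right\}\right).$$

In particular, the Steiner ratio of the problem is $\Theta(\sqrt{\log k})$. The lower bound uses one cable type and unit demands. It applies to every algorithm that opens at most $s$ junctions, whatever its running time.

The upper bounds transform a given network without looking at the cable types. For $s=0$ they improve the bound $O(\log k/\log\log k)$ that follows from 0-extension, and go below the known limit of that method.

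## 1 Introduction

### 1.1 The basic problem

Suppose that a carrier has offices in $k$ cities and knows the traffic between every two of them. A thick cable is cheaper per unit of capacity than a thin one, so the carrier wants different streams to travel together. Streams can be merged or separated only where there is a switch. The offices have switches already, and a switch anywhere else requires a new site. How many new sites are needed for a nearly optimal network?

Awerbuch and Azar [3] approximate the cheapest network by passing to the metric completion, choosing a random tree, and buying cables on its edges. One may hope to do better by replacing the tree with a more carefully chosen graph on the terminals, or on the terminals and a moderate number of other nodes. We ask how good such a graph can be. There are three versions of the question:

- *No junctions*: every cable joins two terminals. The loss is the *Steiner ratio*. It is 1 for linear prices, and at most 2 for step function prices, where the problem is Steiner forest.
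- *Few junctions*: up to $s$ other nodes may be used. They may be chosen after the demands and prices are known.
- *No junctions and short routes*: in addition, no route may become much longer.

Each edge of the metric completion is priced separately. Sharing a cable on the common part of two such edges requires junctions at the ends of that part.

### 1.2 The results in this paper

Let $\Gamma(k,s)$ be the worst ratio between the optimum with at most $s$ junctions and the unrestricted optimum. Our main result (Theorem 4.3) is that for all $k\ge2$ and $s\ge0$,

$$\Gamma(k,s)=\Theta\left(\min\left\{\sqrt{\log k},\ 1+\frac{\log k}{\log(2+s/k)}\right\}\right).$$

Thus no algorithm that builds its network on the terminals has ratio $o(\sqrt{\log k})$, even for one cable type. The same holds with $k\,2^{\sqrt{\log k}}$ junctions. Beyond that point junctions begin to help: with $k^{1+\epsilon}$ of them the worst-case loss is $\Theta(1/\epsilon)$, for $1/\sqrt{\log k}\le\epsilon\le1$.

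For the third version, let $t\ge 1$ be an integer. All junctions can be removed so that each route grows by a factor $O(t)$ and the cost grows by a factor $O(t\,k^{1/t^2})$, for all price functions at once (Theorem 4.1). The exponent $1/t^2$ is optimal up to a constant factor (Theorem 3.3).

These results describe which networks exist. The constructions start from a given solution, so we claim no new polynomial-time approximation ratio. The lower bound does not restrict algorithms that open arbitrarily many junctions.

### 1.3 Comparison with existing bounds

The ratio $O(\log^2 n)$ of [3], for $n$ nodes, becomes $O(\log n)$ with the trees of [12]. Andrews [2] proved hardness $\Omega(\log^{1/4-\epsilon}n)$, unless NP has randomized quasi-polynomial algorithms. Networks with flow-dependent prices go back to Gilbert [14], and their Steiner ratio in the Euclidean plane was considered in [22]. We know of no earlier super-constant lower bound on $\Gamma(k,0)$.

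The best earlier upper bound that we know comes from 0-extension [5, 11]. There is a random map from the nodes to the terminals that fixes the terminals and expands each distance by $O(\log k/\log\log k)$ in expectation. The argument of [3, Theorem 3.2] turns this into the same bound on $\Gamma(k,0)$. By a result of Schwartz and Tur [21], such maps may need expansion $\Omega(\log^{2/3}k)$. We get below this limit by rerouting part of the traffic.

Chen and Tan [6] and Chen, Tan and Yang [7] prove lower bounds for 0-extension and for flow sparsifiers with extra nodes. Their bounds concern contractions of the input graph, whereas ours must hold against arbitrary rerouting. Steiner point removal [17] asks for a minor that preserves distances and does not control its total length. Elkin and Solomon [9] show that Steiner points reduce the length of trees that nearly preserve distances from one root.

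We borrow several tools. Our example balances two losses at $\sqrt{\log k}$, as in [5], and has a sparse terminal set, as in [7]. Its analysis counts dimensions in the spirit of [20, 21]. The constructions use:

- rent-or-buy functions as a basis [15];
- a decomposition by distance from the terminals [5, 18];
- greedy spanners [1], which are applied to buy-at-bulk in [16];
- random shifts [19, 8, 13] and random radii [5, 11].

Treating dense and sparse regions separately is also familiar from spanners [4].

## 2 Definitions and notations

Let $(V,d)$ be a finite metric space. A *link* is a pair of nodes, and its length is their distance. Some pairs of distinct nodes have a positive demand. Their endpoints form the set $T$ of *terminals*. Logarithms are to base 2 unless marked otherwise.

A *routing* $P$ gives each demand pair one walk along links, called its *route*. The *load* $x_e$ of a link $e$ is the demand that crosses it, counted with multiplicity. Deleting loops increases no load and no length, so routes may be taken to be simple paths.

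A *price function* is a nondecreasing sub-additive function $C$ with $C(0)=0$. Every list of cable types defines one [3]. We write

$$\mathrm{cost}_C(P)=\sum_e d(e)\,C(x_e).$$

For the step function, which equals 1 for all $x>0$, this is the total length of the links in use.

**Definition 2.1** *A junction of a routing is a non-terminal node visited by some route. Let $OPT$ be the minimum cost of a routing, and $OPT_s$ the minimum cost of a routing with at most $s$ junctions. Then $\Gamma(k,s)$ is the supremum of $OPT_s/OPT$ over all instances with at most $k$ terminals and $OPT>0$.*

For $M>0$, we write $\mathrm{cost}_M$ for the cost under the price function $\min\{x,M\}$. The following reduction is standard [15].

**Observation 2.1** *Let $P$ be a routing and $P'$ a random routing with finitely many outcomes. If $E[\mathrm{cost}_M(P')]\le\alpha\,\mathrm{cost}_M(P)$ for all $M>0$, then $E[\mathrm{cost}_C(P')]\le2\alpha\,\mathrm{cost}_C(P)$ for every price function $C$.*

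Proof: Let $Y$ be the finite set of positive loads that occur, and let $f(x)=\min_{y\in Y}C(y)(1+x/y)$. Since $C(x)\le\lceil x/y\rceil C(y)$, we have $C\le f\le2C$ on $Y$. Interpolate linearly between $(0,0)$ and the points $(y,f(y))$, $y\in Y$, and continue with a constant. The resulting function is concave and nondecreasing, so it is a nonnegative combination of functions $\min\{x,M\}$. ∎

To bound $\mathrm{cost}_M$ we may split the routes into families of walks and pay for each family separately. We can *buy* a family, paying $M$ times the total length of its distinct links. Or we can *rent* it, paying demand times length for each walk.

## 3 The examples and their analysis

We use the following theorem of Erdős and Sachs [10].

**Theorem 3.1** *For every $g\ge3$ there is a 4-regular graph $G$ with $n=2\cdot3^g$ nodes and girth at least $g$.*

The graph has $2n$ edges. Let $d$ be its shortest-path metric, truncated at $g$. Given an integer $b$ with $1\le b\le g/12$, let $T$ be a maximal set of nodes whose pairwise distances exceed $2b$. Every node is within $2b$ of $T$. The balls of radius $b$ around $T$ are disjoint and have at least $3^b$ nodes each, so

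$$|T|\le n/3^b. \tag{1}$$

For a path $W$ in $G$, let $\chi(W)\in\mathbb F_2^{E(G)}$ be the indicator vector of its edges. For each link $e$ of length less than $g$, fix a shortest path in $G$ between its ends, and let $\chi(e)$ be the vector of that path.

**Observation 3.1** *Suppose that a route with links $e_1,\dots,e_m$ and a path $W$ in $G$ have the same ends, and their lengths sum to less than $g$. Then $\chi(W)=\chi(e_1)+\dots+\chi(e_m)$.*

Proof: The sum of the two sides is a set of fewer than $g$ edges in which all degrees are even. If it were nonempty, it would contain a cycle. ∎

**Theorem 3.2** *For all $k\ge2$ and $s\ge0$ there is an instance with at most $k$ terminals, unit demands and one cable type in which*

$$\frac{OPT_s}{OPT}=\Omega\left(\min\left\{\sqrt{\log k},\ 1+\frac{\log k}{\log(2+s/k)}\right\}\right).$$

Proof: Let $b$ be the least even integer with $b\ge\sqrt{\log k}$ and $3^{b/2}\ge24(1+s/k)$. Thus $b=\Theta(\sqrt{\log k}+\log(2+s/k))$. Let $g=b+\lfloor\log_3(k/2)\rfloor$.

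If $g<12b$, then $\log k=O(b)$, the claimed bound is a constant, and there is nothing to prove. Otherwise take $G$ and $T$ as above. We have $k/3<n/3^b\le k$. Hence $|T|\le k$ by (1), and

$$k+s\le\frac{k\,3^{b/2}}{24}<\frac{n}{8\cdot3^{b/2}}. \tag{2}$$

*The instance.* Join each non-terminal to a neighbor that is closer to $T$. This gives a spanning forest $F$ whose trees are rooted at the terminals and have depth at most $2b$. Between $n$ and $2n$ edges of $G$ lie outside $F$.

For each such edge $f=xy$, let $W_f$ go in $F$ from the root of $x$ to $x$, cross $f$, and go in $F$ to the root of $y$. Its length is at most $5b<g/2$. By the girth, the two roots are distinct and $W_f$ is the unique shortest path between them. Put a unit demand between these roots.

The only edge of $W_f$ outside $F$ is $f$. So the demand pairs are distinct, and the vectors $\chi(W_f)$ are linearly independent.

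The single cable type has capacity $b$ and price $b$. Thus $C(x)=b\lceil x/b\rceil$, and $\max\{b,x\}\le C(x)\le b+x$ for $x>0$. Routing along the paths $W_f$, edge by edge, gives

$$OPT\le2n\cdot b+2n\cdot5b=12bn.$$

*The lower bound.* Consider a routing with at most $s$ junctions. If at least $n/2$ routes have length at least $g/2$, its cost is at least $ng/4$.

Otherwise at least $n/2$ routes are shorter than $g/2$. By Observation 3.1, the vectors of their links span a space of dimension at least $n/2$.

Short links contribute little to this dimension. The paths of length at most $b/2$ that start at a given node cover fewer than $2\cdot3^{b/2}$ edges. At most $k+s$ nodes are visited, so by (2) the vectors of all used links of length at most $b/2$ are supported on a common set of at most $n/4$ edges.

It follows that at least $n/4$ used links are longer than $b/2$. Each costs at least $b^2/2$, for a total of at least $nb^2/8$. In both cases

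$$\frac{OPT_s}{OPT}\ge\min\left\{\frac{g}{48b},\ \frac{b}{96}\right\}.$$

Substituting $b$ and $g$ gives the theorem. ∎

The same graph shows that short routes can be much more expensive.

**Theorem 3.3** *For all integers $k\ge2$ and $t\ge1$ there is an instance with at most $k$ terminals and a routing $P$ with the following property. If $P'$ has no junctions and each of its routes is at most $t$ times as long as in $P$, then its step function cost is $\Omega(k^{1/(400t^2)})$ times that of $P$.*

Proof: Let $g=\lfloor\log_3(k/2)\rfloor$, $b=\lfloor g/(20t)\rfloor$ and $q=\lfloor b/(20t)\rfloor=\lfloor g/(400t^2)\rfloor$. If $q=0$, the bound is a constant and a single pair suffices. Otherwise take $G$ and $T$ as above, so $|T|\le n\le k$. Put a demand between every two terminals at distance at most $9b$. Let $P$ follow shortest paths of $G$, edge by edge. Its cost is at most $2n$.

Let $Y$ be any path of $b$ edges in $G$. Extend it by $2b$ edges at each end without backtracking, and continue from both ends to nearest terminals $u$ and $v$. This walk has at most $9b<g/2$ edges, so its edges form a tree. It crosses each edge of $Y$ exactly once. Hence $Y$ lies on the shortest path from $u$ to $v$, and these terminals form a demand pair.

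Their route in $P'$ has length at most $9bt$, so it has fewer than $5t$ links. Since $9bt+9b<g$, Observation 3.1 shows that the paths of these links cover the edges of $Y$. By the girth, each of them meets $Y$ in a subpath. So $Y$ can be cut into fewer than $5t$ parts, each lying on the path of one link.

Call a path of $q$ edges *covered* if it lies on the path of a link used by $P'$. The path $Y$ has at least $b/2$ subpaths of $q$ edges, and at most $5tq\le b/4$ of them cross a cut. So at least half of them are covered.

Every path of $q$ edges lies in the same number of paths $Y$. Therefore at least half of the $2n\cdot3^{q-1}$ paths of $q$ edges in $G$ are covered. A link of length $\ell$ covers at most $\ell$ of them. So $P'$ costs at least $n\,3^{q-1}$, and the ratio is at least $3^q/6$. ∎

## 4 Matching constructions

Fix a routing $P$ with simple routes and $k$ terminals. We break its routes into legs whose length is proportional to their distance from the terminals. Where the network is crowded, its cost pays for a spanner on a few terminals. Elsewhere there are few nearby centers to choose from, and clustering is cheap.

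Both of our constructions use the decomposition below. Its parameters are integers $t,p\ge1$ and a real number $K\ge k^{1/t}$. All hidden constants are absolute.

### 4.1 Pieces, anchors and legs

Regard each link $e$ as a segment of length $d(e)$, with different segments meeting only at nodes. Let $X$ be the resulting space with its path metric, which agrees with $d$ on $V$. Routes are arcs in $X$, and an interior point of a link has the load of that link. We write $|Q|$ for the length of an arc $Q$.

Let $\eta$ be $1/100$ of the smallest distance in $V$, and put $\rho(x)=\max\{d(x,T),\eta\}$. This function is 1-Lipschitz.

**Pieces.** Start with each whole route, and keep bisecting any arc $B$ with $|B|>\min_B\rho$. The process ends, and every route is bisected at least once. Call the final closed arcs *blocks*. A block $B$ is half of an arc that contains a point with $\rho<2|B|$. Hence $|B|\le\rho\le4|B|$ throughout $B$.

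Cut every block into $p$ closed *pieces* of equal length. Then

$$p|Q|\le\rho(x)\le4p|Q|\qquad\text{for every piece }Q\text{ and every }x\in Q. \tag{3}$$

In particular, the lengths of two intersecting pieces differ by a factor of at most 4. The *weight* $w(Q)$ is the largest $w$ such that at least half the length of $Q$ has load at least $w$.

**Anchors.** Scan the pieces of all routes by nonincreasing weight, and keep a piece if it is disjoint from those kept so far. The kept pieces are the *anchors*, ordered as they were kept. Assign to each piece $Q$ an anchor $a(Q)$ that meets it and has weight at least $w(Q)$.

Fix one point of each anchor as its *location*. Distances from an anchor $a$, and the value $\rho(a)$, refer to this point.

Order the terminals so that each is farthest from the set of its predecessors. Let $\mathrm{gap}(u)$ be the distance from $u$ to its predecessors, and $\infty$ for the first terminal. Gaps do not increase along the order. Let $\tau(a)$ be the first terminal within distance $2\rho(a)$ of $a$.

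The terminals with gap greater than $\rho(a)$ form a prefix, and every terminal is within $\rho(a)$ of this prefix. Therefore

$$\mathrm{gap}(\tau(a))>\rho(a). \tag{4}$$

**Legs.** In each block select one piece of maximum weight. Let $B,B'$ be consecutive blocks of a route, with common end $z$. Their *leg* is the sequence of at most $2p$ pieces from the selected piece of $B$ to that of $B'$. Its *end anchors* are the anchors assigned to these two pieces. Its *scale* is the power of two $r$ with $r/2<\rho(z)\le r$.

Both blocks have length in $(r/8,r]$. So all anchors assigned to pieces of the leg belong to

$$A_r=\{a:\ r/32<p|a|\le4r\}.$$

The following facts are immediate from the lengths and from (3).

- Each anchor belongs to seven of the sets $A_r$.
- For $a\in A_r$ we have $\rho(a)>r/32$ and $d(a,\tau(a))\le32r$.
- Any two anchors of the leg are within $10r$ of each other.
- Anchors of consecutive pieces of the leg are within $10r/p$ of each other.

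We will replace each leg, with end anchors $a$ and $a'$, by a walk from $\tau(a)$ to $\tau(a')$. These walks fit together, since consecutive legs share an end anchor.

They also have the right ends. If $u$ is an end of a route, the block containing $u$ has length at most $\eta$. The anchor $a$ of its selected piece is within $5\eta$ of $u$. So $d(u,\tau(a))\le15\eta$, which forces $\tau(a)=u$.

A *hop* between anchors $a,a'\in A_r$ is the link $\tau(a)\tau(a')$, omitted if these terminals coincide. We use hops only when $d(a,a')=O(r)$, so they have length $O(r)$.

**Charging.** Fix $M>0$, which is used only in the analysis. Let $H$ be the total length of the links with load at least $M$, and let $L=\sum_{e:\,x_e<M}d(e)x_e$. Then

$$\mathrm{cost}_M(P)=MH+L.$$

A piece or anchor is *heavy* if its weight is at least $M$, and *light* otherwise. A leg is heavy if its first and last pieces are heavy, and light otherwise. The anchor of a heavy piece is heavy, and the heavy anchors form a prefix of the order.

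Let $n_r$ be the number of heavy anchors in $A_r$. The demand $dem$ of a piece or leg is that of its route.

**Observation 4.1** *We have*

$$\sum_r r\,n_r=O(pH),\qquad \sum_{\text{light pieces }Q}dem\cdot|Q|\le2L,\qquad \sum_{\text{light legs}}dem\cdot r=O(L),$$

*where $r$ in the last sum is the scale of the leg.*

Proof: The heavy anchors are disjoint, and at least half of each has load at least $M$. So their total length is at most $2H$. Since $r<32p|a|$ for $a\in A_r$, the first bound follows.

At least half of a light piece has load below $M$. This gives the second bound.

In one of the two blocks of a light leg, all pieces are light. That block has length greater than $r/8$ and belongs to at most two legs. So the third bound follows from the second. ∎

### 4.2 Crowded legs

**Definition 4.1** *An anchor $a\in A_r$ is crowded at scale $r$ if at least $K$ anchors of $A_r$ that are not later than $a$ lie within $120r$ of it. The other anchors of $A_r$ form the set $U_r$. A leg of scale $r$ is crowded if one of its end anchors is crowded at that scale.*

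**Observation 4.2** *A ball of radius $60r$ contains fewer than $K$ anchors of $U_r$.*

Proof: Otherwise the last of them would be crowded. ∎

**Lemma 4.1** *Each crowded leg can be replaced by $O(t)$ hops, so that for every $M$ these walks together cost $O(pMH+tL)$.*

Proof: Fix a scale $r$. Scan its crowded anchors in order, and make an anchor a *landmark* if it is farther than $240r$ from all previous landmarks. Every crowded anchor then has a landmark within $240r$ that is not later than itself.

Distinct landmarks have distinct terminals $\tau$, so there are at most $k$ of them. The balls of radius $120r$ around them are disjoint. The ball of a heavy landmark contains at least $K$ heavy anchors of $A_r$. So at most $n_r/K$ landmarks are heavy.

For $a\in A_r$, let $\lambda(a)$ be the earliest landmark within $250r$ of $a$, if there is one. For a crowded leg with end anchors $a,a'$, both $\lambda(a)$ and $\lambda(a')$ exist. Neither is later than the crowded end anchor, so both are heavy if the leg is heavy.

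Build a graph on the landmarks as follows. Process the crowded legs by nonincreasing minimum weight of their two end pieces. Add the edge $\lambda(a)\lambda(a')$ unless its ends are already joined by a path of at most $2t-1$ edges. Send the leg from $a$ to $\lambda(a)$, along this edge or path, and from $\lambda(a')$ to $a'$. This takes at most $2t+1$ hops.

The heavy legs are processed first. When they are finished, the edges lie on $m\le\min\{k,n_r/K\}$ landmarks, and the girth exceeds $2t$. By the standard girth bound (see [1]), the number of edges is at most

$$m^{1+1/t}+m\le2mK\le2n_r.$$

The heavy legs also use at most $n_r$ hops between an anchor $a$ and $\lambda(a)$. Buying all their hops costs $O(Mr\,n_r)$. Renting the walk of a light leg costs $O(tr\cdot dem)$. Now sum over the scales and apply Observation 4.1. ∎

### 4.3 Networks without junctions

**Theorem 4.1** *For every routing $P$ with $k$ terminals and every integer $t\ge1$ there is a routing $P'$ without junctions such that:*

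- *each route of $P'$ is at most $O(t)$ times as long as in $P$;*
- *$\mathrm{cost}_C(P')=O(t\,k^{1/t^2})\,\mathrm{cost}_C(P)$ for all price functions $C$ simultaneously.*

Proof: Take $p=t$, $\beta=k^{1/t^2}$ and $K=\beta^t=k^{1/t}$. Use Lemma 4.1 for the crowded legs.

For the other legs, fix a scale $r$ and put $\delta=10r/t$. Let $Z$ be the set of anchors of $A_r$ within $10r$ of $U_r$. It contains all anchors of the uncrowded legs of scale $r$.

*Claim.* For every $Z'\subseteq Z$ there is a set of at most $2\beta|Z'|$ hops such that any $a,a'\in Z'$ with $d(a,a')\le\delta$ are joined by two of them.

To prove the claim, give each $u\in U_r$ an independent level $h(u)\in\{0,\dots,t\}$, where $\Pr[h(u)\ge j]=\beta^{-j}$ for $0\le j\le t$. For $a\in Z'$ define

$$\sigma_a(u)=d(a,u)-3\delta\,h(u),\qquad N(a)=\{u\in U_r:\ \sigma_a(u)\le\min\sigma_a+2\delta\}.$$

Take the hops from each $a$ to all members of $N(a)$. If $d(a,a')\le\delta$, then $|\sigma_a-\sigma_{a'}|\le\delta$. So a minimizer of $\sigma_a$ lies in both $N(a)$ and $N(a')$, and this gives the two hops.

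It remains to count them. Since $\min\sigma_a\le10r$, every member of $N(a)$ is within $10r+2\delta+3\delta t\le60r$ of $a$. By Observation 4.2 there are fewer than $K$ candidates.

Fix a candidate $u$ and condition on all other levels. Let $j\ge0$ be the least integer such that level $j$ would put $u$ in $N(a)$. Level $j+1$ or higher would make $u$ the unique minimizer of $\sigma_a$. For every $j\ge0$,

$$\Pr[h(u)\ge j]\le\beta\Pr[h(u)\ge j+1]+1/K.$$

Consequently,

$$\Pr[u\in N(a)]\le\beta\Pr[u\text{ is the unique minimizer of }\sigma_a]+1/K.$$

Summing over the candidates gives $E|N(a)|\le\beta+1\le2\beta$. Some choice of levels therefore proves the claim.

Apply the claim to the first $2^i$ anchors of $Z$, for $i=0,1,\dots$, until all of $Z$ is included. Traverse each uncrowded leg piece by piece. To pass from $Q$ to the next piece $Q'$, use two hops from the set for the smallest prefix that contains $a(Q)$ and $a(Q')$.

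Now fix $M$. If $Q$ and $Q'$ are both heavy, this prefix has $2^i<2n_r$. So all such passages at scale $r$ use at most $8\beta n_r$ distinct hops, and we buy them.

If one of the two pieces, say $Q$, is light, we rent the passage. This costs $O(r\cdot dem)=O(t|Q|\cdot dem)$, and each piece is charged at most twice. By Observation 4.1 and Lemma 4.1,

$$\mathrm{cost}_M(P')=O(t\beta MH+tL).$$

The routing $P'$ does not depend on $M$, so Observation 2.1 gives the cost bound.

Finally, every leg of scale $r$ has become a walk of length $O(tr)$. The scales of the legs of a route sum to at most 8 times its length. This gives the bound on route lengths. ∎

### 4.4 Networks with few junctions

**Theorem 4.2** *For every routing $P$ with $k$ terminals and every integer $t\ge1$ there is a random routing $P'$ that always has $O(k^{1+3/t})$ junctions and satisfies $E[\mathrm{cost}_C(P')]=O(t)\,\mathrm{cost}_C(P)$ for every price function $C$.*

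Proof: Take $p=1$ and $K=2k^{1/t}$. A leg now consists of two consecutive pieces $Q,Q'$, with end anchors $a=a(Q)$ and $a'=a(Q')$. Use Lemma 4.1 for the crowded legs. A leg with $\tau(a)=\tau(a')$ needs no links.

We route the remaining legs with $O(kK^3)$ junctions and expected cost $O(MH+L)$, for every $M$. Until the last step, we allow junctions at arbitrary points of $X$, with links of the corresponding length between them.

*Step 1: there are few types of legs.* The *type* of a remaining leg is the triple $(r,a,a')$. Here $a,a'\in U_r$. Let $u$ be the later of the two distinct terminals $\tau(a),\tau(a')$. By (4),

$$r/32<\mathrm{gap}(u)\le d(\tau(a),\tau(a'))\le74r.$$

So a given terminal $u$ arises at only $O(1)$ scales. Both anchors lie within $42r$ of $u$, so by Observation 4.2 each has fewer than $K$ possibilities. There are therefore $O(kK^2)$ types in all.

*Step 2: one track per type.* For each piece $Q$ fix a point $q(Q)\in Q\cap a(Q)$. The *track* of a leg is a curve in $X$ with three parts:

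- along $a$, from its location to $q(Q)$;
- along the original route, from $q(Q)$ to $q(Q')$;
- along $a'$, from $q(Q')$ to its location.

Its length is at most $10r$. Send the demand of each remaining leg along its track. Let $y_r(x)$ be the resulting load at $x$ from legs of scale $r$. We claim that

$$\sum_r\int_X\min\{y_r(x),M\}\,dx=O(MH+L). \tag{5}$$

The middle parts of the tracks of one route do not overlap, so together the middle parts put at most the original load on each point. A point $x$ on a middle part of scale $r$ has $r/8<\rho(x)\le4r$, so it is used at only five scales. The middle parts thus contribute at most $5(MH+L)$.

For the outer parts, buy those of heavy legs at cost at most $4Mr\,n_r$ per scale. Rent those of each light leg at cost at most $8r\cdot dem$. Observation 4.1 now proves (5).

For each type, choose one of its legs with probability proportional to demand, and move all legs of the type to the chosen track. The expected load at every point is unchanged. Since $\min\{x,M\}$ is concave, (5) still holds in expectation.

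*Step 3: few points per track.* Fix the chosen tracks of scale $r$, and let $\epsilon=r/K$. Mark at most $11K$ *centers* on each track, so that every point of the track is within $\epsilon$ of a center. Over all scales there are $O(kK^3)$ centers.

If a track comes within $2r$ of a point $x$, both of its anchors are within $12r$ of $x$. By Observation 4.2, at most $11K^3$ centers of this scale lie within $2r$ of $x$.

Choose a uniformly random order of the centers. Independently, choose a radius $\theta\in[\epsilon,r]$ with density $1/(\theta\ln K)$. For a point $x$ on a track, let $\varphi(x)$ be the first center within $\theta$ of $x$.

Subdivide the union of the tracks into finitely many segments of length at most $\epsilon$, with disjoint interiors, so that each track is a sequence of segments. Replace each segment $xy$ by the link $\varphi(x)\varphi(y)$.

To bound the expected length of this link, list the centers as $c_1,c_2,\dots$ by nondecreasing distance from $\{x,y\}$. Only the first $11K^3$ can be relevant. Suppose that $\varphi(x)\ne\varphi(y)$, and let $c_i$ be the earlier of the two in the random order. Then:

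- $c_i$ is within $\theta$ of exactly one of $x,y$, which confines $\theta$ to an interval of length at most $d(x,y)$;
- $c_i$ precedes $c_1,\dots,c_{i-1}$, which has probability $1/i$.

The link has length at most $2\theta+\epsilon\le3\theta$. Multiplying by the density of $\theta$ and integrating gives

$$E\,d(\varphi(x),\varphi(y))\le\sum_{i\le11K^3}\frac1i\cdot\frac{3\,d(x,y)}{\ln K}=O(d(x,y)),$$

because $K\ge2$. By sub-additivity and (5), the images of the tracks have expected cost $O(MH+L)$ in total.

Complete the walk of each leg with the links $\tau(a)\varphi(a)$ and $\varphi(a')\tau(a')$, which have length at most $33r$. The heavy legs of scale $r$ use at most $n_r$ such links, and we buy them. For light legs we rent them. By Observation 4.1 this costs another $O(MH+L)$.

*Step 4: moving the junctions to nodes.* On each link of $X$ choose a uniformly random cut point. Let $\psi$ fix the nodes and send every other point to the end of its link on the same side of the cut.

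If $x$ lies on a link with end $u$, then $E\,d(\psi(x),u)$ equals the distance from $x$ to $u$ along that link. Likewise, for two points of one link, $E\,d(\psi(x),\psi(y))$ equals their distance along it. Adding along a shortest path gives $E\,d(\psi(x),\psi(y))\le d(x,y)$ for all $x,y\in X$.

Applying $\psi$ thus gives a routing in $V$, with no more junctions and no larger expected cost. Including the crowded legs, we have $E[\mathrm{cost}_M(P')]=O(MH+tL)$. None of the random choices depends on $M$, so Observation 2.1 completes the proof. ∎

**Theorem 4.3** *For all $k\ge2$ and $s\ge0$,*

$$\Gamma(k,s)=\Theta\left(\min\left\{\sqrt{\log k},\ 1+\frac{\log k}{\log(2+s/k)}\right\}\right).$$

Proof: The lower bound is Theorem 3.2. For the upper bound, start from an optimal routing. Theorem 4.1 with $t=\lceil\sqrt{\log k}\rceil$ gives $\Gamma(k,s)\le\Gamma(k,0)=O(\sqrt{\log k})$.

Let $c\ge2$ be a constant such that Theorem 4.2 uses at most $c\,k^{1+3/t}$ junctions. If $s/k<c^2$, the bound just proved suffices. Otherwise take $t=\lceil6\log k/\log(s/k)\rceil$. Both $c$ and $k^{3/t}$ are then at most $\sqrt{s/k}$, so Theorem 4.2 uses at most $s$ junctions. Some outcome costs no more than the expectation, and hence $\Gamma(k,s)=O(t)$. ∎
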